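# Saving more bins than first-fit, online, when bins hold boundedly many items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online packing under the *differential ratio*, which compares the number of bins that an algorithm leaves unused with the number that an optimal packing leaves unused. First-fit achieves ratio 1/2 for every hereditary packing constraint, and we ask when one can do better. We first show that, if a bin holds at most $k$ items and the number of item types is an arbitrary constant, the best asymptotic ratio over all such constraints is $1/2+\Theta(1/k^2)$. Our main result needs no assumption on types: for every $k$, a randomized algorithm achieves ratio $1/2+2^{-O(k^3)}$ for every hereditary constraint with at most $k$ items per bin. The adversary is oblivious and running time is not restricted. The case $k=2$ is the theorem of Gamlath, Kapralov, Maggiori, Svensson and Wajc on online matching with general vertex arrivals. For vector packing, we deduce that randomized algorithms asymptotically beat 1/2 in every fixed dimension, while deterministic ones do so, on unrestricted lists, only in dimension one. Finally, we show that the best randomized asymptotic ratio for classical bin-packing is exactly 2/3.

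## 1 Introduction

An instance of a *hereditary packing problem* consists of:

- a list $L=(1,\ldots,n)$ of items;
- a family of *feasible* sets of items, which contains all singletons and is closed under taking subsets.

A packing is a partition of $L$ into feasible sets, called bins. The *rank* of the instance is the largest size of a feasible set, and two items are *neighbors* if they form a feasible pair. In $d$-dimensional vector packing ($d$-VP), items are vectors of $[0,1]^d$, and a set is feasible if its sum is at most 1 in every coordinate. Bin-packing (BP) is the case $d=1$. In graph coloring, the feasible sets are the independent ones.

Let $\beta(L)$ be the least number of bins, and $\lambda_{\mathtt A}(L)$ the number used by an algorithm $\mathtt A$. The worst packing uses $n$ bins, so the numbers of unused, or *saved*, bins are
$$s(L)=n-\beta(L),\qquad s_{\mathtt A}(L)=n-\lambda_{\mathtt A}(L).$$
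The differential ratio of a possibly randomized algorithm, and its asymptotic version, are
$$\delta_{\mathtt A}=\inf_{s(L)\ge 1}\frac{\mathbf E\,s_{\mathtt A}(L)}{s(L)},\qquad \delta^\infty_{\mathtt A}=\lim_{t\to\infty}\ \inf_{s(L)\ge t}\frac{\mathbf E\,s_{\mathtt A}(L)}{s(L)}.$$

Demange, Monnot and Paschos ([5]) proved that first-fit and best-fit have ratio 1/2 for BP, even asymptotically. They obtained 2/3 and 3/4 with algorithms that begin by sorting the list, and an approximation scheme in [4]. The same objective has been studied offline for coloring ([9]) and for general partition problems ([10]).

## 2 About online packing

All these improvements on 1/2 need the whole list in advance. An *online* algorithm, such as first-fit (FF), must pack item $v$ irrevocably, knowing only which subsets of $\{1,\ldots,v\}$ are feasible. In $d$-VP it also sees the vectors. The list is fixed before any random choice is made, and a bound $k\ge2$ on the rank, when there is one, is known to the algorithm. Online BP under the differential ratio was considered by Kouakou, Demange and Soutil ([13]).

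The closest earlier results concern rank 2, where the problem is online matching with general vertex arrivals. Wang and Wong ([15]) gave a fractional algorithm of ratio about 0.526, which is optimal ([14]). Gamlath et al. ([7]) then settled a long-standing question by beating 1/2 with a randomized integral algorithm. These guarantees do not carry over to larger ranks. A bin of $j$ items saves $j-1$ but contains only $\lfloor j/2\rfloor$ disjoint pairs, so a matching ratio near 1/2 guarantees a differential ratio of only about 1/4.

Our purpose is to find out when FF can be beaten online, and by how much.

**Definition 1.** A list has $T$ *types* if every item arrives with one of $T$ labels, and the feasibility of a set depends only on the multiset of its labels. ∎

For example, vector packing with integer sizes and a fixed capacity has boundedly many types. We prove the following.

- For rank at most $k$ and a fixed number of types, a deterministic algorithm has asymptotic ratio at least $1/2+1/(324k^2)$. No ratio above $1/2+3/(k(k+1))$ is achievable for every number of types, even with randomization (section 4).
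- For arbitrary lists of rank at most $k$, a randomized algorithm has ratio at least $1/2+2^{-O(k^3)}$ (section 5). Deterministic algorithms cannot exceed 1/2 (section 3).
- For $d$-VP, the best randomized asymptotic ratio exceeds 1/2 for every $d$, tends to 1/2 as $d$ grows, and equals 2/3 for $d=1$ (section 6).

To our knowledge, it was not known for any $k\ge3$ that 1/2 can be beaten on all instances of rank $k$.

## 3 First-fit and preliminary results

An item is *lone* if it is currently alone in its bin.

**Theorem 1.** *For every hereditary packing problem, $\delta_{\mathtt{FF}}\ge1/2$. No deterministic online algorithm has $\delta^\infty>1/2$, even on instances of 2-VP of rank 2.*

**Proof.** No two lone items of FF are neighbors, so there are at most $\beta(L)$ of them. Every other bin saves at least half its number of items. Hence $s_{\mathtt{FF}}(L)\ge(n-\beta(L))/2$.

For the second claim, let $\xi=1/(20m)$ and present the items $(2/5+i\xi,\,2/5-i\xi)$, $1\le i\le m$. Suppose the algorithm forms $p$ pairs. For each paired item $i$, present $(3/5-i\xi,\,3/5+i\xi)$, whose only neighbor is $i$. All coordinates exceed 1/3, so the rank is 2. The algorithm saves $p$, whereas $s(L)\ge\max\{2p,\lfloor m/2\rfloor\}$. ∎

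The next lemma uses the observation of [5] that bins with three items do no harm to ratios up to 2/3.

**Lemma 1.** *Let $L'$ be obtained from an instance $L$ of $d$-VP by deleting the items with all coordinates at most 1/3. Then $L'$ has rank at most $2d$. An online algorithm that saves at least $\delta s(L')-C$ on such lists $L'$, where $\delta\le2/3$, yields one that saves at least $\delta s(L)-C-2/3$ on $L$.*

**Proof.** In each coordinate, at most two items of a bin exceed 1/3, which bounds the rank. Pack the $t$ deleted items separately, three to a bin. This saves at least $2(t-1)/3$, and $s(L)\le s(L')+t$. ∎

## 4 Improving first-fit on lists with few types

We first construct a fractional matching by water-filling, in the spirit of [15]. The new point is to control whole feasible sets instead of edges. Put $c=1/(9k)$, $\mu=c^2/2$ and $\ell=3c^2$.

Every item has mass 1. It matches part of this mass on arrival, by *buying* mass from earlier neighbors. It offers the rest as *stock*, at various *heights*.

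```
BEGIN /*STOCK: arrival of v*/
   buy unsold stock of the earlier neighbors of v, highest first, as long
      as some is offered at a height above the amount already bought;
   let a be the amount bought;
   offer min{ℓ, 1 − a} at height c;                         /*reserve*/
   IF a < 1 − ℓ THEN offer stock of density 1
                     on the heights (max{a, c}, 1 − ℓ] FI   /*main stock*/
   IF a < c THEN offer c − a at height 1 FI
END. /*STOCK*/
```

Write $a_v$ for the amount bought by $v$. Its stock has mass $1-a_v$. Everything that $v$ buys has height at least $\max\{a_v,c\}$, and all stock left at its earlier neighbors has height at most $a_v$.

**Lemma 2.** *On lists of rank at most $k$, $\sum_v a_v\ge(1+\mu)s(L)/2$.*

**Proof.** Let $p(h)=\mu/h^2$ for $c\le h<1$, and $p(1)=-\mu$. A unit sold at height $h$ earns a credit of $1+p(h)$ for the seller and $1-p(h)$ for the buyer. The total credit is $2\sum_v a_v$. The *value* of stock is the credit that its sale would earn for the seller. If $a_v\ge c$, the purchases of $v$ earn it at least $a_v-\mu/a_v$.

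We claim that the credit of an item plus the value of its unsold stock is at least $1+\mu$. Sales do not change this sum, so we evaluate it just after the arrival. Let $a$ be the amount bought.

- If $c\le a\le1-\ell$, the sum is at least
$$\Big(a-\frac\mu a\Big)+(1-a)+\Big(\frac\mu a-\frac\mu{1-\ell}\Big)+\frac\ell2=1+3\mu-\frac{\mu}{1-\ell}\ge1+\mu.$$
- If $a<c$, the purchases and the stock at height 1 together contribute at least $c/2=c-\mu/c$. The computation for $a=c$ then applies.
- If $a>1-\ell$, all purchases were at height 1. The sum is $a(1+\mu)+3(1-a)/2\ge1+\mu$.

Let $Q$ be a bin of an optimal packing. It suffices to show that its members earn at least $(1+\mu)(|Q|-1)$. This is clear if none has stock left at the end. Otherwise, let $v$ be the last member with stock left, and let $W$ be the value of the stock left at the other members. By the claim, it is enough to show that $v$ earns at least $W$.

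Suppose $W>0$. Then $c\le a_v<1$, and all the stock counted in $W$ has height at most $a_v$. The remaining main stocks occupy disjoint sets of heights: if $u$ precedes $u'$ in $Q$, that of $u$ lies below $a_{u'}$ and that of $u'$ lies above. Since $3k\ell/2=c/2$,
$$W\le\int_c^{a_v}\Big(1+\frac\mu{h^2}\Big)dh+\frac{3k\ell}2=a_v-\frac\mu{a_v}.\qquad ∎$$

**Theorem 2.** *On lists of rank at most $k$ with $T$ types, a deterministic online algorithm saves at least*
$$\Big(\frac12+\frac1{324k^2}\Big)s(L)-T(T+1).$$

**Proof.** Simulate STOCK, and keep a counter $P(A,B)$, initially 0, for each ordered pair of types. Suppose an item of type $A$ arrives. If $P(A,B)\ge1$ for some $B$, pack the item with a lone item of type $B$ and subtract 1 from that counter. Otherwise open a bin. Then, for every $B$, add to $P(A,B)$ the amount that the item buys from type $B$.

By induction, the number of lone items of type $B$ equals the unsold stock of that type plus $\sum_A(P(A,B)+P(B,A))$. So the required lone item always exists. The sum $\sum_BP(A,B)$ does not increase when it is at least $T$, so it stays below $T+1$. The number of pairs formed is $\sum_va_v-\sum_{A,B}P(A,B)$, and lemma 2 concludes. ∎

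We now show that the order $1/k^2$ is tight. The construction iterates the triangular instance of [12] and hides the optimal bins by random choices, as in lower bounds for online coloring ([8]). Encoding conflicts by coordinates is in the spirit of [1].

**Theorem 3.** *For every $k\ge2$ and $\xi>0$, there is a finite set of vectors of dimension $k(k+1)$ such that all lists over this set have rank at most $k$, and on these lists every randomized online algorithm has*
$$\delta^\infty\le\frac12+\frac3{k(k+1)}+\xi.$$

**Proof.** Fix an integer $D\ge k^2/\xi$ and a large multiple $N$ of $D^{k-1}(k-1)!$.

*The random list.* Items arrive in at most $k$ layers. Items of the same layer are never neighbors, and a set is feasible if its items are pairwise neighbors. A *cell* consists of blocks of items from distinct layers, all of the same size, called the *width* of the cell. Items in different blocks of a cell are neighbors.

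The first layer is one block of $N$ items, and forms one *open* cell. For $m=k-1,k-2,\ldots,1$, round $m$ creates a layer by treating every open cell as follows.

1. Cut each block into $D$ consecutive equal *pieces*. Deal these to $D$ *groups*, using an independent uniform permutation for each block.
2. In each group, cut each piece into $m$ consecutive equal *parts*. Deal these in the same way to sets $C_1,\ldots,C_m$.
3. For each group, present new blocks $B_m,\ldots,B_1$ in this order, each of the size of a part. The earlier neighbors of an item of $B_i$ are exactly the items of $C_1\cup\cdots\cup C_i$.
4. Replace the old cell by the cells $C_i\cup B_i$. Close each of them independently with probability $2/(i(i+1))$.

After any round the widths add up to $N$, so $\beta(L)=N$. Let $W_m$ be the expected total width of the open cells before round $m$. That round closes an expected fraction $2/(m+1)$ of this width. Hence
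$$W_m=N\,\frac{m(m+1)}{k(k-1)},\qquad \sum_{m=1}^{k-1}W_m=\frac{N(k+1)}3 .$$

*The savings of an algorithm.* Call an item *paired* if it is one of the first two items of a bin with at least two items. The *gain* of a cell is its width minus its number of unpaired items. Let $Z$ count the items put into a bin that already had at least two items. Then
$$s_{\mathtt A}(L)=\frac{s(L)+\text{total gain}}2+Z.$$
A bin contributes at most 1 to $Z$ in a round. It can do so only if its first two items come from earlier layers and are dealt to the same group, which has probability at most $1/D$. Thus $\mathbf EZ\le k^2N/D\le\xi N$.

Consider one group in round $m$, conditionally on the earlier rounds. Let $mh_{m+1}$ be its expected number of unpaired items before the round. Let $ih_i$ be the expected number of unpaired items in $C_1\cup\cdots\cup C_i$ just after $B_i$ is packed. At that time, the dealing of parts among $C_1,\ldots,C_i$ is still uniform given all that the algorithm has seen.

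It follows that, in expectation, $i(h_{i+1}-h_i)$ items of $B_i$ become paired and $h_i$ items of $C_i$ stay unpaired. The expected gain of $C_i\cup B_i$ is therefore $ih_{i+1}-(i+1)h_i$. The cells closed in this group have expected total gain
$$\sum_{i=1}^m2\Big(\frac{h_{i+1}}{i+1}-\frac{h_i}i\Big)\le\frac{2h_{m+1}}{m+1}.$$
Let $U_m$ be the expected number of unpaired items in open cells before round $m$. Summing over groups, the cells closed in round $m$ have expected gain at most $2U_m/(m(m+1))$, and their gain never changes afterwards.

End the list before the first round with $U_m>W_m$, if there is one. This choice depends on the algorithm but not on its coins. Let $t$ be the number of rounds played. Since $U_{k-1}=W_{k-1}$, we have $t\ge1$ and $s(L)\ge N$.

The cells still open have nonpositive expected total gain, so the expected gain of all cells is at most $2tN/(k(k-1))$. On the other hand, $\mathbf Es(L)$ is the sum of the $t$ largest $W_m$, which is at least $tN(k+1)/(3(k-1))$. The quotient is at most $6/(k(k+1))$. So some list in the support satisfies the announced bound.

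*The vectors.* Divide each layer into *atoms* of $N/(D^{k-1}(k-1)!)$ consecutive items. Atoms are never cut. Each has an address, known on arrival: its block number, followed alternately by its piece and part numbers for all the subsequent cuts.

Order the atoms of a layer in $k+1$ ways: lexicographically, in the reverse of that order, and, for each $j<k$, lexicographically with part number $j$ regarded as the largest part number. The neighbors that a later item has in this layer form a union $S$ of parts of one piece. Hence every atom outside $S$ comes after all of $S$ in one of the orders.

Use one coordinate for each layer and each order. In this coordinate:

- an item of the layer gets $1-(2k)^{-p}$, where $p\ge1$ is the position of its atom;
- an item of a later layer gets $(2k)^{-P}/k$, where $P$ is the last position in its set $S$;
- an item of an earlier layer gets 0.

Two non-neighbors overflow some coordinate, and a set of pairwise neighbors overflows none. The vector of an item reveals nothing about the current round beyond its position in the layer and its earlier neighbors. The number of possible vectors does not depend on $N$. ∎

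**Remark 1.** These lists are defined by pairwise conflicts. So the bound also holds for online coloring of graphs with independence number at most $k$. ∎

## 5 Randomization and arbitrary lists

Without repeated types, STOCK cannot be rounded as above. We perturb the greedy matching instead. With small probability, an item is withheld from greedy use and kept for one later neighbor. Each arrival may draw on these reserves only a bounded number of times, so that enough remains for the neighbors that matter. The proof does not use [7].

Put
$$\kappa=\frac{2^{-1280k^3}}{16k^2},\qquad\theta=\frac\kappa{400k^3},\qquad\zeta=\frac\theta{200k},\qquad\epsilon=\zeta^4.$$

**The matching.** Every item $v$ independently draws a uniform number $\rho_v\in(0,1]$ and an order on the earlier items. The order is uniformly random with probability $\zeta$, and is oldest-first otherwise. The item is *marked* if $\rho_v\le\epsilon$. An item that has arrived is *free* if it is unmarked and unmatched. An arriving item may *take* an earlier one, and the two are then matched. If it takes none, it is *passive*.

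Every item $u$ also has a number $r_u$, initially $\epsilon$. When a later neighbor $v$ *halves* $u$, it receives the interval $(r_u/2,r_u]$, and $r_u$ is divided by two. If $\rho_u$ lies in this interval, $u$ is *promised* to $v$.

Let $R$ be the run of the procedure below. Let $R^u$ be the run with the same draws and intervals in which $u$ acts normally on arrival, but cannot be taken and never counts as free. For an earlier neighbor $u$ of $v$, define
$$\begin{aligned}a(u,v)&=\Pr[u\text{ is passive, and }v\text{ finds no free neighbor in }R^u],\\ b(u,v)&=\Pr[v\text{ finds a free neighbor in }R^u\text{ but none in }R].\end{aligned}$$
Here "finds" refers to the moment of arrival. Both numbers are determined by the list up to $v$ and the intervals received before $v$, so they can be computed online by enumeration. Ties are broken by index.

```
BEGIN /*RESERVE: arrival of v*/
   select the k earlier neighbors u of largest b(u,v) (all, if fewer);
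   FOR every selected u DO
      IF r_u·b(u,v) ≥ θε THEN halve u FI
   OD
   FOR i = 1 TO 4k DO
      let u be an earlier neighbor maximizing r_u·a(u,v), if there is one;
      IF r_u·a(u,v) ≥ θε THEN halve u FI
   OD
   IF an unmatched item is promised to v THEN take the oldest such item
   ELSE IF v has a free neighbor THEN take the first in the order of v FI
   FI
END. /*RESERVE*/
```

We will use the following facts freely.

- The intervals are not random. Those received by one item have total length at most $5k\epsilon/2$.
- Two neighbors are never free at the same time.
- The run $R^u$ is independent of $\rho_u$, and coincides with $R$ until $u$ is taken in $R$. In particular, whether $u$ is passive does not depend on $\rho_u$, and both $a(u,v)$ and $b(u,v)$ are at most $\Pr[u\text{ passive}]$.

**The packing.** Independently of everything else, each item is a *guest* with probability $\zeta^2$. A passive guest joins a bin of exactly two items if it fits in one, and is then called *housed*. Every other passive item opens a bin. An item that takes $u$ joins $u$, which is lone, unless $u$ was housed; in that case it opens a bin. These decisions do not affect the matching.

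Let $M$ be the number of matched pairs, and $B$ the number of housed items that are never matched. The algorithm saves exactly $M+B$.

The first lemma is the alternating-path property familiar from [12].

**Lemma 3.** *At every time, the sets of unmatched items other than $u$ in $R$ and in $R^u$ have a symmetric difference of size at most one.*

**Proof.** Given the draws, each item takes the first unmatched item of a fixed list. The two sets agree until some $v$ takes $u$ in $R$. In $R^u$, either $v$ takes an item $w$ or it is passive, and the difference becomes $w$ or $v$, respectively. A later item acts identically in both runs unless it takes the differing item in one of them. In that case the same alternative gives the new difference. ∎

Fix a list of rank at most $k$ with $s=s(L)\ge1$. Suppose, until the end of the section, that
$$\mathbf E[M+B]<\frac{1+\theta\epsilon}2\,s.\tag{1}$$
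We will reach a contradiction.

Fix an optimal packing, and call its bins with at least two items *classes*. Then $\sum_Q(|Q|-1)=s$, so there are at most $s$ classes, with at most $2s$ items in all. Let $X$ be the set of remaining items, and $x$ the expected number of items of $X$ that get matched. For a class $Q$, let $\Delta_Q$ be 1 minus the expected number of its members left unmatched. Counting unmatched items gives
$$2\,\mathbf EM-s=x+\sum_Q\Delta_Q.\tag{2}$$
Let $N_Q$ be the event that no member of $Q$ is free at the end. At most one member is free, so $\Delta_Q\ge\Pr[N_Q]-\epsilon|Q|$. Expressions (1) and (2) now give
$$x+\sum_Q\Pr[N_Q]+2\,\mathbf EB\le3\epsilon s,\qquad \mathbf EM\ge(1/2-\epsilon)s.\tag{3}$$

Let $G$ be the deterministic matching in which every item takes its oldest unmatched neighbor. Like every matching, it has at most $s$ pairs. It leaves at most one member of each class $Q$ unmatched. Let $z_Q$ be that member, or an arbitrary member if there is none. Call $Q$ *good* in a run if:

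- (a) no member is marked, and no item is promised to a member;
- (b) $z_Q$ is free at the end;
- (c) no member takes a free member;
- (d) every member later than $z_Q$ finds at least three free neighbors.

Let $\pi_Q$ be the probability that $Q$ is not good in $R$.

**Lemma 4.** *Under (1), $\sum_Q\pi_Q\le17\zeta s$.*

**Proof.** *Condition (a)* fails for a given class with probability at most $3k^2\epsilon$.

*Condition (b).* Let $F$ be the current set of free items of $R$. Let $H$ be the current set of unmatched items of $G$, with one exception: an item that $G$ never matches is omitted if it is marked or takes a promised item. We follow $|F\triangle H|$ as an item $v$ arrives.

Suppose first that $G$ never matches $v$. Then $v$ has no neighbor in $H$. If it takes a free item, that item leaves the difference and at most $v$ enters. Otherwise $v$ joins both sets or neither. So the difference does not grow.

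Suppose next that $G$ matches $v$ at some time. Call $v$ regular if it is unmarked, its order is oldest-first, and nothing is promised to it. A regular $v$ applies the same rule to $F$ and to $H$. If the outcomes differ, the oldest item taken lay in only one of the sets. It leaves the difference, and at most one item enters. An irregular $v$ increases the difference by at most 2.

At most $2s$ items are matched by $G$, so at the end $\mathbf E|F\triangle H|\le4s(\zeta+3k\epsilon)$. If (b) fails, then either $N_Q$ holds or $Q$ contains an item of $F\setminus H$. Hence (b) fails for at most $3\epsilon s+4s(\zeta+3k\epsilon)$ classes in expectation.

*Condition (c).* Let $J$ count the classes that violate (c) and have a free member $y$ at the end. In each of them, fix a pair witnessing the violation. Since two members are never free together, $y$ arrives after this pair is matched. If the pair forms a bin on its own when $y$ arrives, and $y$ is a guest, then $y$ is counted in $B$. The coin of $y$ is independent of the matching and of the earlier packing.

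A housed item spoils at most two of these pairs: its own, and the one it joins. The expected number of housed items is at most $\mathbf EB+\zeta^2s$. Therefore
$$\mathbf EB\ge\zeta^2\big(\mathbf EJ-2\,\mathbf EB-2\zeta^2s\big).$$
By (3), $\mathbf EJ\le5\zeta^2s$, and (c) fails for at most $6\zeta^2s$ classes in expectation.

*Condition (d).* Suppose (a) and (b) hold but (d) fails. Then some member, to which nothing is promised, finds at most two free neighbors, one of them in $Q$. Consider the first member to which this happens. Its order is independent of the past and of the promises, so with probability at least $\zeta/2$ it takes the free member and violates (c). This situation therefore arises for at most $12\zeta s$ classes in expectation.

The four bounds add up to at most $17\zeta s$. ∎

From now on, $r_u$ denotes the final value of this number. For a class $Q$ and an earlier neighbor $u$ of $z_Q$, let $\ell_Q(u)$ be the total length of the intervals that $z_Q$ receives from $u$. Put
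$$c_Q(u)=\Pr[u\text{ is passive, and no member of }Q\text{ is free in }R^u\text{ when }z_Q\text{ arrives}],$$
$$\Gamma_Q=\sum_u\ell_Q(u)\,c_Q(u).$$
Note that $c_Q(u)\ge a(u,z_Q)$. The next lemma shows that $\Gamma_Q$ is a real profit, even after paying for the withheld items that are never taken.

**Lemma 5.** *Under (1), $x+\frac12\sum_Q\Gamma_Q\le3\theta\epsilon s$.*

**Proof.** Fix $Q$ and write $z=z_Q$. If $U$ is the number of members left unmatched, then
$$\Delta_Q=\Pr[U=0]-\mathbf E(U-1)^+.$$
Let $R_0^u$ be the run with $u$ made unmarked and all other draws unchanged. It is independent of $\rho_u$, and $Q$ fails to be good in it with probability at most $\pi_Q/(1-\epsilon)\le2\pi_Q$.

*The profit.* Consider the event that $u$ is promised to $z$, the event defining $c_Q(u)$ holds, and $Q$ is good in $R_0^u$. Its probability is at least $\ell_Q(u)(c_Q(u)-2\pi_Q)$. By (a), these events are disjoint for different $u$.

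On such an event, $z$ takes $u$. The earlier members other than $u$ are unmarked and not free, so they are matched. A later member finds three free neighbors in $R_0^u$. None of them is $u$, because its neighbor $z$ is free in that run. Applying lemma 3 to both $R_0^u$ and $R$, at least one of the three is free in $R$, so this member is matched too. Thus
$$\Pr[U=0]\ge\Gamma_Q-5k\epsilon\pi_Q.$$

*The loss.* Call a member $u$ *wasted* if it is marked and never matched, while another member is free at the end. Then $(U-1)^+$ is at most the number of wasted members plus the number of pairs of marked members. The latter has expectation at most $k^2\epsilon^2/2$.

If a wasted $u$ is promised to some $v$, then a second item is promised to $v$. This has probability at most $5k\epsilon^2/2$. Otherwise $\rho_u\le r_u$ and $R=R^u$. The probability that this happens while $Q$ is not good in $R^u_0$ is at most $2\epsilon\pi_Q$.

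Suppose then that $Q$ is good in $R^u_0$. We have $u\ne z$, since otherwise $R^u$ and $R_0^u$ would coincide and no other member would be free. The member free at the end of $R^u$ must be $z$, since otherwise the two runs would differ in two items. As $u$ is passive, it precedes $z$, and $z$ finds no free neighbor in $R^u$. So this last case has probability at most $r_ua(u,z)$.

If $r_ua(u,z)\ge\theta\epsilon$, then $z$ performed all $4k$ halvings of its second loop, and each contributed at least $r_ua(u,z)/2$ to $\Gamma_Q$. So in all cases $r_ua(u,z)\le\theta\epsilon+\Gamma_Q/(2k)$. Altogether,
$$\Delta_Q\ge\frac{\Gamma_Q}2-(|Q|-1)\theta\epsilon-7k\epsilon\pi_Q-3k^2\epsilon^2.$$
Sum over $Q$. By lemma 4, the last two terms contribute at most $\theta\epsilon s$ in total. By (1) and (2), $x+\sum_Q\Delta_Q<\theta\epsilon s$, and the lemma follows. ∎

It remains to show that many classes make a profit. The obstacle is that withholding $u$ may leave another member of its own class unmatched, which cancels the benefit. We show that, when this happens, some other item is worth withholding.

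Let $V$ be the set of items that belong to a class $Q$ and precede $z_Q$, so $|V|\le s$. For such an item $u$, put $\alpha_u=a(u,z_Q)$. Say that $z_Q$ *catches* an item $w$ if $z_Q$ is free at the end of $R$ and finds a free neighbor in $R^w$. A caught item is passive and is taken in $R$. Its catcher is matched in $R^w$ but not in $R$, so by lemma 3 *an item has at most one catcher*.

Let $\alpha'_u$ be the probability that $z_Q$ catches $u$ and that no member of $Q$ is free in $R^u$ when $z_Q$ arrives. Then
$$\alpha'_u\le\min\{b(u,z_Q),\,c_Q(u)\}.\tag{4}$$
Call $u$ *selected* if $z_Q$ selects it in the first line of RESERVE. Put $\gamma_u=\max\{\alpha_u,\alpha'_u\}$ if $u$ is selected, and $\gamma_u=\alpha_u$ otherwise.

**Lemma 6.** *Under (1), $\sum_{u\in V}\gamma_u\ge s/(8k^2)$.*

**Proof.** Let $A=\sum_u\alpha_u$. Let $Y$ count the matched items of $X$ together with the members of classes that are not good. By (3) and lemma 4, $\mathbf EY\le18k\zeta s$.

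Call an item *clear* if it is a passive member of a good class $Q$, differs from $z_Q$, and is not caught by $z_Q$. A clear item $u$ precedes $z_Q$, and the event defining $\alpha_u$ holds. So there are at most $A$ clear items in expectation.

Call an item *stray* if it is caught by $z_Q$ for a class $Q$ not containing it. Since catchers are unique, a stray item is clear or is counted in $Y$. So there are at most $A+\mathbf EY$ stray items in expectation.

Each matched pair has a passive item. Hence at least $(M-Y)/k$ good classes $Q$ contain a passive member other than $z_Q$. In such a class, let $u$ be the last such member. We distinguish three cases.

**Case 1: $z_Q$ does not catch $u$.** Then $u$ is clear.

**Case 2: $z_Q$ catches $u$ and finds no free member of $Q$ in $R^u$.** Then the event defining $\alpha'_u$ holds.

**Case 3: $z_Q$ finds a free member $y\in Q$ in $R^u$.** Since $u$ is passive, $y$ arrives after $u$. By the choice of $u$, the item $y$ takes some $w$ in $R$. By (a) and (c), $w$ is free and $w\notin Q$.

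In $R^u$, the item $y$ is passive, so $w$ is already matched there when $y$ arrives. The runs have therefore diverged: $u$ is matched in $R$, and $w$ is the only difference allowed by lemma 3. It follows that $y$ is also passive in $R^w$. After its arrival, the same items can be taken in $R^w$ as in $R^u$, so these two runs continue identically. Hence $z_Q$ finds $y$ free in $R^w$, and catches the stray item $w$.

Taking expectations over the three cases,
$$\frac{\mathbf EM-\mathbf EY}k\le2A+\mathbf EY+\sum_{u\in V}\alpha'_u.\tag{5}$$

If $u\in Q\cap V$ is not selected, then $z_Q$ selected $k$ items, and one of them, say $w$, is outside $Q$. By (4),
$$\alpha'_u\le b(w,z_Q)\le\Pr[z_Q\text{ catches }w]+\pi_Q.$$
So the unselected items contribute at most $k(A+\mathbf EY+17\zeta s)$ to the sum in (5). With (3), we obtain
$$(k+3)\sum_u\gamma_u\ \ge\ (k+2)A+\sum_{u\text{ selected}}\alpha'_u\ \ge\ \frac s{2k}-50k^2\zeta s\ \ge\ \frac s{3k}.$$
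Finally, $3k(k+3)\le8k^2$. ∎

We can now prove the main result.

**Theorem 4.** *For every $k\ge2$, there is a randomized online algorithm with differential ratio at least $1/2+\theta\epsilon/2=1/2+2^{-O(k^3)}$ on all hereditary packing instances of rank at most $k$.*

**Proof.** Suppose that (1) holds for some list. If an item $v$ halves $u$, then with probability at least $\theta\epsilon/2$ the item $u$ is passive and promised to $v$, in which case $v$ gets matched. By lemma 5, at most $2x/(\theta\epsilon)\le6s$ items of $X$ perform a halving. The classes contain at most $2s$ items, and each item performs at most $5k$ halvings. So there are at most $40ks$ halvings, and at most $s/(32k^2)$ items are halved more than $1280k^3$ times.

By lemma 6, at least $s/(16k^2)$ items of $V$ have $\gamma_u\ge1/(16k^2)$. Hence at least $s/(32k^2)$ items, lying in at least $s/(32k^3)$ classes, satisfy $r_u\gamma_u\ge\kappa\epsilon$. Let $u\in Q$ be one of them, and recall that $\kappa>\theta$.

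If $\gamma_u=\alpha_u$, the first iteration of the second loop of $z_Q$ performs a halving that contributes at least $\kappa\epsilon/2$ to $\Gamma_Q$. Otherwise $u$ is selected and $\gamma_u=\alpha'_u$. By (4), $z_Q$ then halves $u$ in its first loop, again contributing at least $\kappa\epsilon/2$. Therefore
$$\frac12\sum_Q\Gamma_Q\ge\frac{\kappa\epsilon s}{128k^3}>3\theta\epsilon s,$$
which contradicts lemma 5. ∎

## 6 Vector packing and bin-packing

**Theorem 5.** *The best asymptotic differential ratio of a randomized online algorithm for $d$-VP lies between $1/2+2^{-O(d^3)}$ and $1/2+6/d$. For $d\ge2$, the best deterministic ratio is 1/2. On lists over a fixed finite set of vectors, a deterministic algorithm has asymptotic ratio at least $1/2+1/(1296d^2)$.*

**Proof.** The positive results follow from lemma 1 and theorems 2 and 4 with $k=2d$. The deterministic value is given by theorem 1. The upper bound is trivial for $d<6$. Otherwise, apply theorem 3 with the largest $k$ such that $k(k+1)\le d$; this $k$ satisfies $k(k+1)>d/2$. ∎

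In dimension one, much better ratios are possible. Our deterministic algorithm adapts the one of Babel et al. ([2]), which has standard ratio $1+1/\sqrt5$ when bins hold at most two items. The randomized one rests on the greedy upward matching of [11]. The list showing its optimality is classical ([6]).

**Theorem 6.** *For BP, a randomized online algorithm saves at least $\frac23s(L)-1$ in expectation, and no online algorithm has $\delta^\infty>2/3$. A deterministic online algorithm saves at least $(1-1/\sqrt5)s(L)-3/2$.*

**Proof.** By lemma 1, for the two algorithms we may assume, at an additive cost of 2/3, that every item is *medium* (in $(1/3,1/2]$) or *large* (above 1/2).

*The randomized algorithm.* Run $\mathtt A_1$ with probability 1/3, and $\mathtt A_2$ otherwise.

- In $\mathtt A_1$, every medium item opens a bin. A large item joins the largest lone medium item with which it fits, or else opens a bin.
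- In $\mathtt A_2$, every large item opens a bin. A medium item joins the largest lone large item with which it fits. Those that find none are paired consecutively.

Algorithm $\mathtt A_1$ finds a maximum matching among the pairs formed by a medium item and a later large item. To see this, take such a matching that agrees with $\mathtt A_1$ before the large item $y$, and suppose $\mathtt A_1$ puts $y$ with $w$. Give $w$ to $y$. If both had other partners, match these together; this is possible because the former partner of $y$ is no larger than $w$ and arrived before $y$. The size does not decrease. The same argument applies to $\mathtt A_2$ with the roles exchanged.

Let there be $N$ medium items. Let an optimal packing have $e_1$ mixed bins whose medium item came first, and $e_2$ whose large item came first. Then $s(L)\le(N+e_1+e_2)/2$, while $s_{\mathtt A_1}\ge e_1$ and $s_{\mathtt A_2}\ge(N+e_2-1)/2$. The expected saving is at least $(2s(L)-1)/3$.

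*Tightness.* Present $2m$ items of size 2/5, possibly followed by $2m$ items of size 3/5. If the algorithm forms $p$ pairs in expectation on the first part, its ratio is at most $\min\{p/m,\,(2m-p)/(2m)\}\le2/3$.

*The deterministic algorithm.* Let $\varphi=(\sqrt5-1)/2$, so that $1-\varphi=\varphi^2$. An arriving item joins a lone item of the other kind whenever it can. A large item that cannot do so opens a bin.

Lone medium items carry *loads* in $[0,1]$, and their *room* is the sum of the numbers $1-\text{load}$. A medium item that finds no large partner opens a bin, with load 0, if the room is below $1+\varphi$. Otherwise it joins the largest lone medium item. The load of that item, plus a new load $\varphi$, is then distributed over the other lone medium items. A medium item joined by a large one keeps its load. The room always stays below 3, and load never moves to a larger item.

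At the end, call a medium item *small* if it fits with some lone large item. No small item is lone. Give weight 1 to small items, 0 to lone large items, and 1/2 to all others. Every feasible pair has weight at least 1, so $s(L)$ is at most the total weight.

Let there be $m$ mixed bins, $u$ lone medium items, and $p$ medium pairs, of which $p_0$ have a small first item. The load created by these $p_0$ pairs ends on small items in mixed bins. Hence $\varphi p_0\le m$ and $u\le\varphi(p-p_0)+3$. It follows that
$$2s(L)\le3m+3p+p_0+u\le3m+(3+\varphi)p+\varphi^2p_0+3\le(3+\varphi)(m+p)+3.$$
The algorithm saves $m+p$, and $2/(3+\varphi)=1-1/\sqrt5$. The additive loss is at most $3/(3+\varphi)+2/3<3/2$. ∎

## 7 Conclusions

The ratio 1/2 that [5] established for first-fit is the best that an online algorithm can guarantee for hereditary packing in general. It can be beaten by randomization as soon as the number of items per bin is bounded and, asymptotically, as soon as the dimension is bounded. In the setting of boundedly many types, the best advantage over 1/2 has order exactly $1/k^2$.

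Three gaps remain.

1. For arbitrary lists of rank $k$, the advantage is only known to lie between $2^{-O(k^3)}$ and $O(1/k^2)$. We have also not tried to make the computation of the probabilities in RESERVE efficient.
2. For $d$-VP with boundedly many types, it lies between $\Omega(1/d^2)$ and $O(1/d)$.
3. We have not determined the best deterministic asymptotic ratio for BP. It lies between $1-1/\sqrt5\approx0.5528$ and $4/7\approx0.5714$.

The last upper bound follows from [3], which proves that no deterministic online algorithm for bins of at most two items has asymptotic standard ratio $\lambda/\beta$ below 10/7. The map $y\mapsto(1+y)/3$ turns those instances into BP lists with $n\le2\beta$. On such lists, a differential ratio $\delta$ gives a standard ratio of at most $2-\delta$.
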